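# Reverse Causation in High-Dimensional Sparse Instrumental Variables Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In genetical genomics studies, many genes respond to the trait under study and do not cause it. Classical instrumental variables estimators remain valid under such feedback. We ask whether the same is true of the two-stage regularization method of Lin, Feng, and Li (2015), and show that it is not. Let the gain $g$ be the largest feedback coefficient times the $L_1$ norm of the causal effects. Up to the irrepresentability constant of the feedback-free model, the method with the $L_1$ penalty selects the causal genes if $g<1$ and fails if $g>1$. The obstacle goes beyond this method. With $s$ causal genes and at most $r$ direct instruments per gene, the causal effects can be computed in polynomial time if the gain is below the threshold or if more than $2r$ loci affect the trait. Arbitrarily close to both boundaries there are identifiable models that require time $p^{\Omega(s)}$ for $p$ genes, under the randomized exponential time hypothesis. For polygenic traits, we propose a first stage that is exactly invariant to feedback and is computed by linear programming. It restores the estimation and selection guarantees of Lin, Feng, and Li for feedback of any strength, with covariates and instruments both of exponentially high dimensionality.

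## 1. Introduction

A gene may be associated with a complex trait because it affects the trait, because the two share a cause, or because it reacts to the trait (Schadt et al. 2005). The third explanation appears to be common (Porcu et al. 2021). Instrumental variables (IV) methods are attractive because they are meant to exclude both the second and the third. Indeed, two-stage least squares was developed for simultaneous equations, in which the response feeds back on the covariates.

Lin, Feng, and Li (2015), hereafter LFL, extended two-stage least squares to high dimensions. Their two-stage regularization (2SR) method fits a sparse regression of each gene expression on the genotypes, and then a sparse regression of the trait on the fitted values. Zhu (2018) and Gold, Lederer, and Tao (2020) developed its theory further. Gautier and Tsybakov (2011) and Belloni, Hansen, and Newey (2022) studied estimators based directly on the moment conditions. All these results place restricted eigenvalue, irrepresentability, or sensitivity conditions on the *total* effects of the instruments on the covariates. A reactive gene, however, inherits every genetic effect on the trait, so its fitted value contains a copy of the signal that the second stage is trying to explain.

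We therefore ask how much reverse causation sparse IV regression can tolerate. The closest earlier observation that we know of is due to Pfister and Peters (2022, Remark 8). They allowed descendants of the response in an exhaustive-search estimator, and noted that a descendant with no instrument of its own defeats identification by sparsity. Chen et al. (2018) treated large cyclic systems in which each variable has known instruments of its own. Work on bidirectional Mendelian randomization, such as Xie et al. (2024) and Mo and Zhao (2026), concerns a pair of traits.

Our answer has three parts. First, we locate the strength of feedback at which 2SR breaks down, and show that many reactive genes defeat a broad class of $L_1$-penalized estimators however they are tuned. This happens even when every gene has strong instruments of its own.

Second, we show that no efficient algorithm can improve on this threshold unless the trait is polygenic, and we determine how polygenic it must be. Sparse regression is hard for general designs (Natarajan 1995), and Kelner et al. (2024) gave evidence that latent factors impose a quadratic sample cost on efficient algorithms. Here a rank-one change, generated by feedback, turns a design on which the Lasso succeeds into one on which exhaustive search is essentially optimal.

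Third, we give an estimator for polygenic traits whose guarantees do not depend on the feedback at all. Its first stage builds on the treatment of invalid instruments by Kang et al. (2016), with the roles of exposure and outcome exchanged. The new point in its analysis is that the direct genetic effects can be estimated at the usual rate even when the feedback coefficients cannot be estimated.

Section 2 sets up the model, and Section 3 presents the methods. Section 4 contains the main theorems, and Section 5 discusses extensions and limitations. All proofs are in the Appendix.

## 2. Sparse Instrumental Variables Models With Feedback

Let $y\in\mathbb R^n$ be the trait, $X\in\mathbb R^{n\times p}$ the expression levels, and $Z\in\mathbb R^{n\times q}$ the genotypes. We treat $Z$ as fixed, with columns $z_i$ of norm $\sqrt n$. The model is
$$
y=X\beta_0+\eta,\qquad X=Z\Pi+y\alpha^T+E, \tag{1}
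$$
where the rows of $(E,\eta)$ are independent, centered, and normal with an arbitrary common covariance matrix.

The column $\pi_j$ of $\Pi$ collects the genetic effects on gene $j$ that do not pass through the trait. We call these effects *direct*, and assume $\|\pi_j\|_0\le r$. Let $S=\operatorname{supp}(\beta_0)$, $s=|S|$, $M=\|\beta_0\|_1$, and $b_0=\min_{j\in S}|\beta_{0j}|$. Gene $j$ is *reactive* if $\alpha_j\ne0$. The vector $\alpha$ need not be sparse. Until Section 5 we assume $\alpha_S=0$.

Put $\theta=\Pi\beta_0$ and $\xi=E\beta_0+\eta$. Solving (1) gives
$$
y=Z\theta+\xi,\qquad X=Z\Gamma+(E+\xi\alpha^T),\qquad \Gamma=\Pi+\theta\alpha^T. \tag{2}
$$
Thus (1) is a special case of the model of LFL, with first-stage sparsity at most $r(s+1)$, and every instrument is valid. Moreover, $\Gamma=\Pi(I+\beta_0\alpha^T)$ has the same rank as $\Pi$, so feedback leaves the classical rank condition intact.

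The conditions used in high dimensions behave differently. For an $n\times p$ matrix $D$, let $D_J$ consist of the columns indexed by $J$, and put $V(D)=D_{S^c}^TD_S(D_S^TD_S)^{-1}$. We assume that $Z\Pi_S$ has full column rank. Since $\Gamma_S=\Pi_S$, (2) implies
$$
V(Z\Gamma)=V(Z\Pi)+\alpha_{S^c}\beta_{0S}^T. \tag{3}
$$
With $\|\cdot\|_\infty$ denoting the maximum absolute row sum of a matrix, define
$$
\iota=\|V(Z\Pi)\|_\infty,\qquad \varphi=\|(n^{-1}\Pi_S^TZ^TZ\Pi_S)^{-1}\|_\infty,\qquad g=\|\alpha\|_\infty\|\beta_0\|_1 .
$$
The inequality $\iota<1$ is LFL's version of the irrepresentability condition of Zhao and Yu (2006), for the model without feedback. We call $g$ the *gain*. Weak feedback can produce a large gain: if 50 genes have effects $\pm0.1$, then $g>1$ as soon as one $|\alpha_j|$ exceeds $0.2$.

Throughout, $\sigma>0$ bounds the standard deviations of the entries of $E$ and $\xi$, and
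$$
\lambda=2\sigma\sqrt{\log(pq)/n}.
$$

## 3. Regularization Methods and Implementation

### 3.1 Failure of $L_1$-Penalized Moment Estimators

An average of many reactive genes reproduces the trait at a small $L_1$ cost. To state this for arbitrary $Z$, $\Pi$, and error covariance, we randomize only the directions of the feedback.

**(R)** There is a set $\mathcal R$ of $k$ reactive genes with $|\alpha_j|\ge a$ for $j\in\mathcal R$. The signs of these $\alpha_j$ are independent fair coin flips, independent of the errors.

Write $\psi(d)=\exp\{-(k-2d)_+^2/(2k)\}$.

**Proposition 1** (Collapse of $L_1$-penalized estimators). *Assume (R), and let $Q$ be a fixed matrix with $n$ columns and rank $d$. With probability at least $1-\psi(d)$, the following holds for all $\mu>0$ and all functions $\mathcal L$ with values in $[0,\infty]$ and $\mathcal L(0)=0$. Every minimizer $\hat\beta$ of*
$$
\mathcal L\{Q(y-X\beta)\}+\mu\|\beta\|_1
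$$
*satisfies $\|\hat\beta\|_1\le1/a$, and hence*
$$
\|\hat\beta-\beta_0\|_1/\|\beta_0\|_1\ge1-1/(aM).
$$

When $aM$ is large, these estimators are thus essentially no better than $\hat\beta=0$. The choice $Q=Z^T$ covers the Dantzig selector for IV models and the $L_1$-penalized generalized method of moments with any weight matrix. Then $d\le q$, so for $k\ge3q$ the failure persists at every sample size. The choice $Q=I$ covers penalized least squares and self-normalized estimators. In a study as large as the mouse experiment analyzed by LFL, with $n=287$ and $p=2825$, having $k=700$ would give $\psi(n)<2\times10^{-5}$.

### 3.2 Invariant Two-Stage Regularization

By (2), the trait follows a sparse regression on $Z\Pi$ as well as on $Z\Gamma$, with the same coefficient $\beta_0$. We therefore aim the first stage at $Z\Pi$, although this is not the conditional expectation of $X$.

*Stage 1.* For $j=1,\dots,p$, compute
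$$
(\hat\pi_j,\hat\alpha_j)\in\arg\min_{\pi\in\mathbb R^q,\ c\in\mathbb R}\left\{\|\pi\|_1:\ \|Z^T(x_j-cy-Z\pi)\|_\infty\le n\lambda\right\}, \tag{4}
$$
and set $\hat X=Z\hat\Pi$.

*Stage 2.* Compute
$$
\hat\beta\in\arg\min_{\beta\in\mathbb R^p}\left\{\frac1{2n}\|y-\hat X\beta\|_2^2+\mu\|\beta\|_1\right\}. \tag{5}
$$

The second stage is that of LFL. The first is a Dantzig-type analog (Candès and Tao 2007) of the estimator of Kang et al. (2016). Adding a multiple of $y$ to $x_j$ merely translates $c$ in (4). Hence the sets of solutions $\hat\Pi$ and $\hat\beta$ are the same for every $\alpha$.

Adjusting for $y$ by least squares would also give invariance, but it has the wrong target. The coefficient of $Z$ in the regression of $x_j$ on $(Z,y)$ is $\pi_j-c_j\theta$, where $c_j=\operatorname{Cov}(E_{1j},\xi_1)/\operatorname{Var}(\xi_1)$. That adjustment creates artificial feedback even when there is none.

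### 3.3 Implementation

Stage 1 consists of $p$ separate linear programs. Each is feasible, because the normal equations $Z^TZ\pi=Z^Tx_j$ have a solution. Stage 2 is an ordinary Lasso problem. The method needs no sample splitting and no knowledge of which genes are reactive or which markers act on which genes.

## 4. Theoretical Properties

Following Bickel, Ritov, and Tsybakov (2009), let $\kappa(A,s)$ be the infimum of $\|A\delta\|_2/(\sqrt n\|\delta_J\|_2)$ over all $|J|\le s$ and $\delta\ne0$ with $\|\delta_{J^c}\|_1\le3\|\delta_J\|_1$. The following are the conditions of LFL, imposed on the direct effects only.

**(C1)** $\kappa(Z,r)\ge\kappa_1>0$.

**(C2)** $\kappa(Z\Pi,s)\ge\kappa_2>0$.

**(C3)** $\iota<1$.

For $0\le\Delta\le B$, we call $\hat X$ *$(B,\Delta)$-accurate for $D$* if the columns satisfy $\|d_j\|_2\le B\sqrt n$ and $\|\hat x_j-d_j\|_2\le\Delta\sqrt n$ for all $j$. Put
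$$
\nu=B\lambda+2(\sigma+BM)\Delta,\qquad p_0=(pq)^{-1}+e^{-n/2}.
$$
The quantity $\nu$ bounds the noise in the second stage. For model selection with a margin $\tau\in(0,1]$, we require
$$
\mu\ge4\nu/\tau,\qquad 12\varphi sB\Delta\le\tau. \tag{6}
$$

### 4.1 The Critical Gain

We first consider the original 2SR method, in which $\hat X$ estimates $Z\Gamma$. The first stage may be arbitrary. For the Lasso, the proof of Theorem 1 of LFL gives $\Delta$ of order $(1+\|\alpha\|_\infty)\lambda\sqrt{r'}/\kappa(Z,r')$, where $r'=r(s+1)$. An oracle that knows $\Gamma$ has $\Delta=0$.

**Theorem 1** (Critical gain for 2SR). *Suppose that $\hat X$ is $(B,\Delta)$-accurate for $Z\Gamma$ with probability at least $1-p_1$. Let $\tau=(|g-1|-\iota)/(1+g+\iota)$.*

*(a) If $g<1-\iota$, (6) holds, and $b_0>2\varphi\mu$, then with probability at least $1-p_0-p_1$ every solution of (5) has $\operatorname{sgn}(\hat\beta)=\operatorname{sgn}(\beta_0)$.*

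*(b) If $g>1+\iota$ and (6) holds, then with probability at least $1-p_0-p_1$ no solution of (5) has $\operatorname{sgn}(\hat\beta)=\operatorname{sgn}(\beta_0)$.*

*(c) If (R) holds with $aM\ge1$, and $\mu\ge2\nu$, then with probability at least $1-p_0-p_1-\psi(\operatorname{rank}Z)$ every solution of (5) has $\|\hat\beta\|_1\le3/a$.*

A single reactive gene can therefore destroy sign consistency, and many reactive genes destroy estimation consistency. A better estimate of $\Gamma$ does not help, since both conclusions apply to the oracle first stage.

### 4.2 The Computational Boundary

It is natural to hope that a concave penalty, or some other efficient method, tolerates a larger gain. To examine this, consider the *noiseless problem*: $Z^TZ=nI_q$, the algorithm is given $(\Gamma,\theta,r,s)$ exactly, and it must find $\beta_0$.

The *randomized exponential time hypothesis* states that, for some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{\delta N})$.

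**Theorem 2** (Boundary of tractability). *Under (C3), the noiseless problem can be solved in polynomial time in each of the following cases:*

*(a) $g<1-\iota$;*

*(b) $\|\theta\|_0>2r$, whatever the gain.*

*Both constants are optimal in the following sense.*

*(c) Assume the randomized exponential time hypothesis. For each $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds for every sufficiently large fixed $s$ and some $r\le4s/\varepsilon$. No randomized algorithm with running time $O\{(pq)^{cs}\}$ finds $S$ with probability at least $2/3$ on all instances with*
$$
\iota\le\varepsilon,\qquad g\le1+\varepsilon,\qquad \|\theta\|_0\ge(2-\varepsilon)r .
$$
*This remains true if the entries of $\Gamma$ and $\theta$ are integers in $[-s,s]$ and $\beta_0$ is the only solution of $\Gamma\beta=\theta$ with at most $s$ nonzero components.*

Exhaustive search solves the instances in (c) in time $p^s$ times a polynomial, so the exponent is optimal up to the constant $c$. With the same $\Pi$ and $\beta_0$ and no feedback, one linear program would solve them.

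The lower bound also applies to estimators computed from data. Adding independent standard normal noise to $Z\Gamma$ and $Z\theta$ produces a sample from (1), and this requires no knowledge of $S$. Hence no polynomial sample size removes the barrier.

Part (b) uses the median rule of Han (2008) and the majority condition of Kang et al. (2016). The rule is stable under noise. Let $\rho$ be the $(2r+1)$th largest $|\theta_i|$, and suppose that $\hat\Gamma$ and $\hat\theta$ have entrywise errors at most $\omega\le\rho/2$. Among the $2r+1$ markers with the largest $|\hat\theta_i|$, at least $r+1$ have $\gamma_{ij}=\alpha_j\theta_i$. So the median of $\hat\gamma_{ij}/\hat\theta_i$ over these markers is within $2\omega(1+|\alpha_j|)/\rho$ of $\alpha_j$. This argument requires individual trait loci to be detectable, however, which is demanding for a polygenic trait. Estimator (4) has no such requirement.

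### 4.3 The Invariant Estimator

For $v\in\mathbb R^n$ and $m\ge1$, define
$$
H_m(v)=\max\{n^{-1}v^TZu:\ \|Zu\|_2\le\sqrt n,\ \|u\|_1\le\sqrt m\}.
$$
Then $H_1(y)=n^{-1}\|Z^Ty\|_\infty$ is the largest sample covariance of the trait with a single marker. Likewise, $H_m(y)$ is its largest covariance with a standardized score built from effectively $m$ markers. Our quantitative form of polygenicity compares the two.

**(C4)** For some fixed $m\ge16r/\kappa_1^2$, we have $H_m(y)\ge(4\sqrt r/\kappa_1)H_1(y)$.

The ratio $H_m(y)/H_1(y)$ does not involve $X$ and can be computed by convex programming.

**Theorem 3** (Estimation and prediction loss of $\hat\Pi$). *Assume (C1). There is an event of probability at least $1-(pq)^{-1}$, not depending on $\alpha$, on which (C4) implies that every solution of (4) satisfies*
$$
\max_j\|\hat\pi_j-\pi_j\|_1\le2m\lambda,\qquad \max_j n^{-1/2}\|Z(\hat\pi_j-\pi_j)\|_2\le4\sqrt m\,\lambda .
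$$

Condition (C4) holds when the trait has enough loci of comparable strength, however weak they are.

**Proposition 2** (Sufficient condition for (C4)). *There is an absolute constant $c_0$ with the following property. Assume (C1), and let the integer $m$ and the marker set $T$ satisfy*
$$
|T|\ge4m,\qquad m\log(|T|/m)\ge c_0\kappa_1^{-2}r\log q .
$$
*Suppose that $\|u\|_2/2\le n^{-1/2}\|Zu\|_2\le2\|u\|_2$ for all $2m$-sparse $u$ supported in $T$. Suppose also that at least $m$ markers $i\in T$ satisfy $|z_i^TZ\theta|\ge\|Z^TZ\theta\|_\infty/2$. Then (C4) holds with probability at least $1-2/q$.*

If $|T|/m$ is at least a fixed power of $q$, we may take $m$ of order $r/\kappa_1^2$. The bounds of Theorem 3 then have the same order as those of the first-stage Lasso without feedback. For example, take orthogonal markers and causal genes with disjoint sets of $r$ instruments, with all nonzero $|\pi_{ij}\beta_{0j}|$ within a factor of two. The hypothesis on $\theta$ then holds once $s$ exceeds a constant.

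Proposition 2 places no lower bound on the size of $\theta$. It even covers $\theta=0$, where $\alpha$ is not identified. When the trait loci are lost in noise, the largest sample covariances are of comparable size, and this is all that (4) needs.

**Theorem 4** (Estimation loss and model selection consistency of $\hat\beta$). *Assume (C1). Let $\Delta=4\sqrt m\,\lambda$ and $B\ge\max(\Delta,\max_jn^{-1/2}\|Z\pi_j\|_2)$. There is an event of probability at least $1-2p_0$, not depending on $\alpha$, on which (C4) implies the following for every solution of (4) and (5).*

*(a) Under (C2), if $8\sqrt s\,\Delta\le\kappa_2$ and $\mu\ge2\nu$, then*
$$
\|\hat\beta-\beta_0\|_1\le24s\mu/\kappa_2^2 .
$$

*(b) Under (C3), if (6) holds with $\tau=(1-\iota)/(1+\iota)$, then $\hat\beta_{S^c}=0$ and*
$$
\|\hat\beta-\beta_0\|_\infty\le2\varphi\mu .
$$
*In particular, $\operatorname{sgn}(\hat\beta)=\operatorname{sgn}(\beta_0)$ if $b_0>2\varphi\mu$.*

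Suppose that $m=O(r)$ and that $\sigma,B,M,\kappa_1,\kappa_2,\varphi$, and $\iota$ are constants. With the smallest admissible $\mu$, the two bounds are of orders
$$
s\sqrt{r\log(pq)/n}\qquad\text{and}\qquad\sqrt{r\log(pq)/n}.
$$
These are the rates in Theorems 2 and 3 of LFL. They hold here for all $\alpha$ at once, provided that $rs\log(pq)=o(n)$ and $rs^2\log(pq)=o(n)$, respectively. Both restrictions are implied by LFL's condition $r^2s^2\log(pq)=o(n)$.

Part (b) also allows reactive genes with $\pi_j=0$. Such a gene solves $\Gamma\beta=\theta$ on its own, so for $s\ge2$ even an exhaustive search for the sparsest solution returns the wrong answer. This is the case singled out by Pfister and Peters (2022), and sparsity of the direct effects resolves it.

## 5. Discussion

Valid instruments protect the classical IV estimator against both confounding and simultaneity. After $L_1$ regularization, the protection against simultaneity lasts only up to a gain of about one. First-stage sparsity, which is usually assumed to control the variance due to many instruments, then acquires a second role. Together with polygenicity, it separates the genetic effects that reach a gene directly from those that reach it through the trait.

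The assumption $\alpha_S=0$ is not needed for the invariant estimator. If $\alpha^T\beta_0\ne1$, then (1) gives $y=(Z\Pi\beta_0+E\beta_0+\eta)/(1-\alpha^T\beta_0)$. For each such $\alpha$, the bounds of Theorems 3 and 4 hold with $\beta_0$ and $\xi$ divided by $1-\alpha^T\beta_0$. The rescaled coefficient is the equilibrium effect of a shift in expression, and it has the same support $S$.

Our study is theoretical, and several points remain open. We have not optimized constants or examined numerical performance, and the choice of $\lambda$ presumes a bound on $\sigma$. Condition (C4) excludes traits dominated by a few loci; for those with more than $2r$ loci we have only the median rule, without a matching rate. Finally, Theorem 2(c) is a worst-case result under (C3). We do not know whether it persists under the uniform condition (C2).

## Appendix: Proofs

### A.1 Proof of Proposition 1

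We use the following count (Wendel 1962; Cover 1965). For any $k$ vectors $w_j$ in a $d$-dimensional Euclidean space, at most $2\sum_{i<d}\binom{k-1}{i}$ sign patterns $(\epsilon_j)$ admit a vector $v$ with $\epsilon_jv^Tw_j>0$ for all $j$. If the convex hull of the vectors $w_j/\alpha_j$ misses the origin, such a $v$ exists for $\epsilon_j=\operatorname{sgn}(\alpha_j)$. Under (R), Hoeffding's inequality therefore gives, for fixed $w_j$,
$$
P\big(0\notin\operatorname{conv}\{w_j/\alpha_j:j\in\mathcal R\}\big)\le P\{\operatorname{Bin}(k-1,1/2)\le d-1\}\le\psi(d). \tag{A.1}
$$

Let $e_j$ be the $j$th column of $E$. Condition on the errors and apply (A.1) to $w_j=Q(Z\pi_j+e_j)$. With probability at least $1-\psi(d)$, there are convex weights $c_j$ with $\sum_jc_jw_j/\alpha_j=0$. Set $b_j=c_j/\alpha_j$ on $\mathcal R$ and $b_j=0$ elsewhere. Since $Qx_j=\alpha_jQy+w_j$, we have $QXb=Qy$ and $\|b\|_1\le1/a$. The objective at $b$ is at most $\mu/a$, and the objective at any $\beta$ is at least $\mu\|\beta\|_1$. The result follows. ∎

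### A.2 Proof of Theorem 1

The following lemma is also used for Theorem 4. It adapts standard Lasso arguments (Bickel, Ritov, and Tsybakov 2009; Wainwright 2009; LFL).

**Lemma A.1.** *Let $D$ be a fixed matrix with $y=D\beta_0+\xi$ and $D_S=Z\Pi_S$. There is an event of probability at least $1-p_0$, determined by $D$ and $\xi$, on which the following hold for every $\hat X$ that is $(B,\Delta)$-accurate for $D$. Write $G(b)=n^{-1}\hat X^T(y-\hat Xb)$.*

*(i) If $Db=D\beta_0$ and $\|b\|_1\le M$, then $\|G(b)\|_\infty\le\nu$.*

*(ii) Assume (6). Let $\tilde\beta$ minimize (5) among vectors supported in $S$, and put $w=G(\tilde\beta)_S/\mu$. Then $\|w\|_\infty\le1$, $\|\tilde\beta-\beta_0\|_\infty\le2\varphi\mu$, and*
$$
\|G(\tilde\beta)_{S^c}-\mu V(D)w\|_\infty\le\tfrac23\tau\mu\{1+\|V(D)\|_\infty\}. \tag{A.2}
$$

*(iii) If $\|V(D)\|_\infty\le v<1$ and (6) holds with $\tau=(1-v)/(1+v)$, then every solution of (5) has $\hat\beta_{S^c}=0$ and $\|\hat\beta-\beta_0\|_\infty\le2\varphi\mu$.*

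*Proof.* Take the event that $\|\xi\|_2\le2\sigma\sqrt n$ and $|d_j^T\xi|\le\sqrt n\,\lambda\|d_j\|_2$ for all $j$. By Gaussian tail bounds, its complement has probability at most $e^{-n/2}+p(pq)^{-2}\le p_0$.

(i) We have $y-\hat Xb=\xi+(D-\hat X)b$. The Cauchy–Schwarz inequality gives $n^{-1}|\hat x_j^T\xi|\le B\lambda+2\sigma\Delta$ and $n^{-1}|\hat x_j^T(D-\hat X)b|\le2B\Delta M$. These bounds sum to $\nu$.

(ii) The optimality conditions give $\|w\|_\infty\le1$. Let $C=n^{-1}D^TD$ and $\hat C=n^{-1}\hat X^T\hat X$. Their entries differ by at most $2B\Delta+\Delta^2\le3B\Delta$. Put $\delta=\tilde\beta-\beta_0$ and $\zeta=G(\beta_0)-(\hat C-C)\delta$, so that $G(\tilde\beta)=\zeta-C\delta$. The rows in $S$ and in $S^c$ give, respectively,
$$
\delta_S=C_{SS}^{-1}(\zeta_S-\mu w),\qquad G(\tilde\beta)_{S^c}=\mu V(D)w+\zeta_{S^c}-V(D)\zeta_S . \tag{A.3}
$$
Thus $\|\delta\|_\infty\le\varphi(\mu+\|\zeta\|_\infty)$. By (i) and (6),
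$$
\|\zeta\|_\infty\le\nu+3sB\Delta\|\delta\|_\infty\le\frac{\tau\mu}4+\frac\tau4(\mu+\|\zeta\|_\infty).
$$
Since $\tau\le1$, we obtain $\|\zeta\|_\infty\le2\tau\mu/3$. Both remaining claims follow from (A.3).

(iii) By (A.2), $\|G(\tilde\beta)_{S^c}\|_\infty\le\mu v+\frac23\mu(1-v)<\mu$, so $\tilde\beta$ solves (5). All solutions of (5) have the same fitted values, and hence the same $G$. They therefore vanish on $S^c$, and (ii) applies to each of them. ∎

*Proof of Theorem 1.* We apply the lemma with $D=Z\Gamma$.

(a) By (3), $\|V(D)\|_\infty\le g+\iota$. Use (iii) with $v=g+\iota$.

(b) A solution with the correct signs is a restricted minimizer with $w=\operatorname{sgn}(\beta_{0S})$. Then $\beta_{0S}^Tw=M$, and (3) gives $\|V(D)w\|_\infty\ge g-\iota$. By (A.2),
$$
\|G(\hat\beta)_{S^c}\|_\infty\ge\mu(g-\iota)-\tfrac23\mu(g-1-\iota)>\mu,
$$
which contradicts optimality.

(c) Apply (A.1) to $w_j=Z\pi_j$. As in Section A.1, this yields $b$ with $Db=Z\theta=D\beta_0$ and $\|b\|_1\le1/a\le M$. Part (i), applied conditionally on the signs, gives $\|G(b)\|_\infty\le\mu/2$. By the optimality of $\hat\beta$ and the convexity of the squared loss,
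$$
\mu\|\hat\beta\|_1\le\mu\|b\|_1+G(b)^T(\hat\beta-b)\le\tfrac32\mu\|b\|_1+\tfrac12\mu\|\hat\beta\|_1 .
$$
Hence $\|\hat\beta\|_1\le3/a$. ∎

### A.3 Proof of Theorem 2

(a) We use the exact recovery argument of Tropp (2004). If $\Gamma b=\theta$, then $\beta_{0S}=b_S+V(Z\Gamma)^Tb_{S^c}$. By (3),
$$
\|\beta_0\|_1\le\|b_S\|_1+(g+\iota)\|b_{S^c}\|_1 .
$$
So $\beta_0$ is the unique solution of minimal $L_1$ norm, and linear programming finds it.

(b) For each $j$, more than half of the ratios $\gamma_{ij}/\theta_i$ with $\theta_i\ne0$ equal $\alpha_j$. Taking medians recovers $\alpha$, and hence $\Pi$. Now apply (a) with $\Pi$ in place of $\Gamma$.

(c) We rely on two published results. If 3-SAT with at most one solution has randomized $O(2^{\delta N})$ algorithms for all $\delta>0$, then so does 3-SAT (Calabro et al. 2008). Also, for each $\delta>0$, a 3-CNF formula can be rewritten in time $2^{\delta N}\mathrm{poly}(N)$ as a disjunction of at most $2^{\delta N}$ 3-CNF formulas on the same variables, each with $O(N)$ clauses (Impagliazzo, Paturi, and Zane 2001).

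Replacing the occurrences of each variable by copies joined in a cycle of implications preserves the number of solutions. The hypothesis therefore gives a $\delta>0$ with the following property:

> No randomized algorithm finds, in time $O(2^{\delta N})$ and with probability at least $1/2$, the solution of every uniquely satisfiable formula with $N$ variables, at most three literals per clause, and at most three occurrences per variable.

We reduce from this problem. The consistency check by bivariate polynomials is familiar from probabilistically checkable proofs (Arora and Safra 1998), and grouping variables and clauses is a standard device in parameterized complexity (e.g., Guruswami et al. 2024).

Let $s$ be large and fixed, and set
$$
k=s-1,\qquad t=\lfloor\varepsilon k/2\rfloor\ge\varepsilon s/4,\qquad R=\lceil2s/\varepsilon\rceil,\qquad r=R+s .
$$

*Step 1: Encoding assignments as symmetric matrices.* Assign each variable and each clause independently and uniformly to one of $t$ groups. Place an occurrence of a variable of group $i$ in a clause of group $j$ into the slot $\{i,j\}$, where $i=j$ is allowed.

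The size of a slot has mean at most $6N/t^2$. Its variance is $O(N)$, because each occurrence shares a variable or a clause with at most four others. By Chebyshev's inequality, with probability $1-o(1)$ all slots have size at most $L=\lceil7N/t^2\rceil$. Assume this event. Let $\mathbb F$ be a prime field with $2^L<|\mathbb F|<2^{L+1}$. For large $N$, the elements $1,\dots,k$ of $\mathbb F$ are distinct.

Given a symmetric $W\in\mathbb F^{t\times t}$, read the binary digits of $W_{ij}$ as truth values for the occurrences in slot $\{i,j\}$. Call row $i$ *admissible* if its unused digits are zero, all occurrences of each variable of group $i$ agree, and all clauses of group $i$ are satisfied. These requirements involve row $i$ only. Symmetric matrices with all rows admissible correspond bijectively to satisfying assignments. So there is exactly one such matrix, which we denote by $W^*$.

*Step 2: The instance.* For $v=1,\dots,k$, create a gene $(v,f)$ for each polynomial $f$ over $\mathbb F$ of degree less than $t$. For $v\le t$, keep only those $f$ for which $(f(1),\dots,f(t))$ is admissible as row $v$. Add one further gene, labeled $0$.

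Let $A$ have a row for each pair $(\{u,v\},x)$ with $1\le u<v\le k$ and $x\in\mathbb F$. For each $u\ne v$, the column $A_{v,f}$ has the entry $\operatorname{sgn}(v-u)$ in row $(\{u,v\},f(u))$. Its other entries are zero. With $\mathbf 1$ the vector of $R$ ones, define
$$
\gamma_{v,f}=\begin{pmatrix}\mathbf 1\\0\\A_{v,f}\end{pmatrix},\qquad
\gamma_0=\begin{pmatrix}0\\k\mathbf 1\\0\end{pmatrix},\qquad
\theta=\begin{pmatrix}\mathbf 1\\\mathbf 1\\0\end{pmatrix}.
$$
This construction does not use $W^*$. It has $pq=O(|\mathbb F|^{t+1})=O(2^{14N/t})$ and takes time $2^{14N/t}\mathrm{poly}(N)$.

*Step 3: The unique sparse solution.* Let $\Phi$ be the polynomial of degree less than $t$ in each of two variables with $\Phi(i,j)=W^*_{ij}$ for $i,j\le t$. It is symmetric, by uniqueness of interpolation. Put $f_v^*=\Phi(v,\cdot)$. Let $S$ consist of gene $0$ and the genes $(v,f_v^*)$, and let $\beta_0$ equal $1/k$ on $S$ and zero elsewhere. Since $f_v^*(u)=f_u^*(v)$, the columns $A_{v,f_v^*}$ sum to zero, and $\Gamma\beta_0=\theta$.

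Conversely, suppose that $\Gamma b=\theta$ and $\|b\|_0\le k+1$. The second block of rows forces the coefficient of gene $0$ to be $1/k$. Summing the rows $(\{u,v\},x)$ over $x$ shows that $\sum_fb_{v,f}$ does not depend on $v$, and the first block shows that it equals $1/k$. By sparsity, each $v$ has exactly one gene $(v,f_v)$ in the support, with coefficient $1/k$.

The rows of $A$ now force $f_v(u)=f_u(v)$ for all $u\ne v$. Hence $(f_i(j))_{i,j\le t}$ is symmetric with admissible rows, so it equals $W^*$, and $f_i=f_i^*$ for $i\le t$. For $v>t$ we have $f_v(i)=f_i^*(v)=f_v^*(i)$ at the $t$ points $i\le t$, so $f_v=f_v^*$. Thus $b=\beta_0$.

*Step 4: The feedback representation.* Set $\alpha_j=1$ for $j\notin S$ and $\alpha_S=0$, and let $\Pi=\Gamma-\theta\alpha^T$. Then $\Pi\beta_0=\theta$. The columns in $S$ are unchanged, and the others become $\pi_{v,f}=(0^T,-\mathbf 1^T,A_{v,f}^T)^T$. Each column has at most $R+k-1\le r$ nonzero entries. Moreover,
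$$
g=1+1/k\le1+\varepsilon,\qquad \|\theta\|_0=2R\ge(2-\varepsilon)r .
$$

It remains to bound $\iota$. The row of $V(Z\Pi)$ indexed by $(v,f)\notin S$ consists of the least squares coefficients of $\pi_{v,f}$ on $\Pi_S$. The column $\pi_0$ is orthogonal to the other columns of $\Pi_S$, and its coefficient is $-1/k$. The other $k$ columns have Gram matrix $kI+(R-1)J$, where $J$ is the matrix of ones.

Let $U=\{u\ne v:f(u)=f_v^*(u)\}$. Since $f\ne f_v^*$, we have $|U|\le t-1$. The inner product of $\pi_{v,f}$ with $\pi_{u,f_u^*}$ is $|U|$ for $u=v$, is $-1$ for $u\in U$, and is zero otherwise. These inner products sum to zero, so the inverse Gram matrix simply divides them by $k$. Therefore
$$
\iota\le\frac{1+2(t-1)}k\le\varepsilon .
$$

*Step 5: Running time.* Take $c=\delta\varepsilon/60$ and $s\ge1/c$. An algorithm as in the theorem would find $S$, and hence $W^*$ and the satisfying assignment, with probability at least $2/3-o(1)$. The total time would be at most
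$$
2^{14csN/t}\mathrm{poly}(N)\le2^{56cN/\varepsilon}\mathrm{poly}(N)=O(2^{\delta N}),
$$
which contradicts the choice of $\delta$. ∎

### A.4 Proof of Theorem 3

The event $\max_{i,j}|z_i^Te_j|\le n\lambda$ has probability at least $1-(pq)^{-1}$. On this event, $(\pi_j,\alpha_j)$ is feasible in (4) for every $j$.

Fix $j$, and put $h=\hat\pi_j-\pi_j$, $d=\hat\alpha_j-\alpha_j$, $J=\operatorname{supp}(\pi_j)$, and $t=n^{-1/2}\|Zh\|_2$. Since $\|\hat\pi_j\|_1\le\|\pi_j\|_1$, we have $\|h_{J^c}\|_1\le\|h_J\|_1$. Condition (C1) then gives
$$
\|h\|_1\le2\sqrt r\,t/\kappa_1 . \tag{A.4}
$$
Feasibility of both pairs gives
$$
\|n^{-1}Z^T(Zh+dy)\|_\infty\le2\lambda . \tag{A.5}
$$
Take the inner product of the vector in (A.5) first with a maximizer $u$ in the definition of $H_m(y)$, and then with $h$. This yields
$$
|d|H_m(y)\le2\lambda\sqrt m+t,\qquad t^2\le\{2\lambda+|d|H_1(y)\}\|h\|_1 .
$$
Combining these inequalities with (A.4) and (C4), we obtain
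$$
t^2\le\frac{4\lambda\sqrt r}{\kappa_1}\,t+\frac t2|d|H_m(y)\le2\lambda\sqrt m\,t+\frac{t^2}2 .
$$
Hence $t\le4\sqrt m\,\lambda$. By (A.4), $\|h\|_1\le8\lambda\sqrt{rm}/\kappa_1\le2m\lambda$. ∎

### A.5 Proof of Proposition 2

Let $\sigma_\xi^2=\operatorname{Var}(\xi_1)$, and put
$$
K=4\sqrt r/\kappa_1,\qquad \Lambda=\max\{H_1(Z\theta),\ 2\sigma_\xi\sqrt{(\log q)/n}\}.
$$
Since $\kappa_1\le1$, we have $K\ge1$. The hypotheses imply $m\ge c_0r/\kappa_1^2$.

A vector with $m$ nonzero entries, all in $T$ and equal to $\pm1/(2\sqrt m)$, is feasible in the definition of $H_m$. Placing these entries on the $m$ markers in the statement, with matching signs, gives
$$
H_m(Z\theta)\ge\sqrt m\,H_1(Z\theta)/4 .
$$

Since $|T|\ge4m$, there is a family of $m$-subsets of $T$ with pairwise symmetric differences of size at least $m/2$, whose cardinality has logarithm at least $0.2\,m\log(|T|/m)$ (Massart 2007, Lemma 4.10). Let $u$ range over their indicator vectors divided by $2\sqrt m$. Any two of the Gaussian variables $n^{-1}\xi^TZu$ are then at $L_2$ distance at least $\sigma_\xi/\sqrt{32n}$. Sudakov's inequality gives, with an absolute constant $c'>0$,
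$$
\mathbb E H_m(\xi)\ge c'\sigma_\xi\sqrt{m\log(|T|/m)/n}.
$$

The function $H_m$ is a seminorm, and $\xi$ is symmetric. Hence, for $c_0$ large enough,
$$
\mathbb E H_m(y)\ge\max\{H_m(Z\theta),\mathbb E H_m(\xi)\}\ge3K\Lambda .
$$
Moreover, $H_m$ is $n^{-1/2}$-Lipschitz. By Gaussian concentration, $H_m(y)\ge3K\Lambda-\Lambda\ge2K\Lambda$ with probability at least $1-q^{-2}$. By the union bound, $H_1(y)\le2\Lambda$ with probability at least $1-q^{-1}$. Together these give (C4). ∎

### A.6 Proof of Theorem 4

Intersect the event of Theorem 3 with that of Lemma A.1 for $D=Z\Pi$. Neither event involves $\alpha$, and the intersection has probability at least $1-2p_0$. On it, (C4) implies that $\hat X$ is $(B,\Delta)$-accurate for $Z\Pi$. Part (b) is then Lemma A.1(iii) with $v=\iota$.

For part (a), let $\delta=\hat\beta-\beta_0$. The optimality conditions for (5) and Lemma A.1(i) give
$$
n^{-1}\|\hat X\delta\|_2^2=\delta^T\{G(\beta_0)-G(\hat\beta)\}\le\tfrac32\mu\|\delta_S\|_1-\tfrac12\mu\|\delta_{S^c}\|_1 .
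$$
Thus $\|\delta_{S^c}\|_1\le3\|\delta_S\|_1$, and so $\|\delta\|_1\le4\sqrt s\|\delta_S\|_2$. By (C2),
$$
n^{-1/2}\|\hat X\delta\|_2\ge\kappa_2\|\delta_S\|_2-\Delta\|\delta\|_1\ge\kappa_2\|\delta_S\|_2/2 .
$$
The last two displays imply $\|\delta_S\|_2\le6\sqrt s\,\mu/\kappa_2^2$, and hence $\|\delta\|_1\le24s\mu/\kappa_2^2$. ∎
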